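# Distributed Proportional Refinement: a continuous DCOP solver with an optimal competitive ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Fransman et al. (2020) showed that their solver D-Bay converges to the global optimum of a continuous Distributed Constraint Optimization Problem (DCOP) whose utility functions have known Lipschitz constants. That guarantee does not bound the number of samples. This article presents Distributed Proportional Refinement (D-PRef), which under the same assumption returns a certified $\varepsilon$-optimal assignment after an explicit, instance-dependent number of samples. If the known constants exceed the true ones by a fixed factor, D-PRef uses at most $O(\log(\Lambda/\varepsilon))$ times as many samples as the best solver designed for the instance at hand. Here $\Lambda$ is the sum of the known constants, and the hidden factor depends only on the arity and the margin. We also prove that the logarithm is necessary, even for centralized randomized solvers and binary utility functions. The optimal competitive ratio for continuous DCOPs is therefore $\Theta(\log(\Lambda/\varepsilon))$, whereas for a single Lipschitz function it is known to be constant.

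## 1. Introduction

Teams of sensors or vehicles often have to agree on continuous quantities, such as orientations or positions. The quality of a joint choice is typically a sum of utility functions, each involving a few agents, and the continuous DCOP framework describes this situation. When one utility value requires a simulation or an image recognition step, the main cost of a solver is the number of values that it requests.

Fransman, Sijs, Dol, Theunissen, and De Schutter (2020) addressed this cost with D-Bay, in which the agents run nested Bayesian optimizations along a pseudo-tree. Their Theorem 1 shows that, for a suitable kernel, the posterior mean plus the posterior standard deviation dominates the Lipschitz upper bound. From this they derive their main result, convergence to the global optimum for utility functions with known Lipschitz constants. Their evidence for sample efficiency is empirical.

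This leaves open how many samples a given problem requires, and how close one solver can come to that number on all problems. The difficulty is specific to sums. The error that is tolerable at an assignment has to be divided among many utility functions, and the best division depends on values that have not yet been observed.

This article makes three contributions.

1. We introduce D-PRef and prove that its number of samples is bounded by the cost of the best division of the error, although that division is never computed (Theorem 1).
2. We prove that this number is within a factor $O(\log(\Lambda/\varepsilon))$ of the minimum for the instance (Theorem 2). Apart from $\Lambda$, the factor does not depend on the number of agents, the number of utility functions, or the constraint graph.
3. We prove that no solver achieves a factor of smaller order (Theorem 3).

Section 2 reviews earlier solvers. Sections 3 and 4 define the problem and the measure of sample efficiency. D-PRef is described in Section 5 and analyzed in Section 6. Section 7 concludes.

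## 2. DCOP solvers

The closest earlier work falls into three groups.

**Solvers for continuous DCOPs.** Stranders et al. (2009) extended max-sum to continuous domains. Hoang et al. (2019) extended DPOP (Petcu & Faltings, 2005) and proved error bounds in terms of a grid size and a gradient bound. These bounds are the same for easy and hard instances. D-Bay adapts to the instance, but every sample of an agent starts a complete optimization by each child. With at least three samples per optimization, a branch of $d$ agents needs at least $3^d$ samples.

**Certified optimization of one function.** Piyavskii (1972) and Shubert (1972) proposed sampling where a Lipschitz upper bound is largest, and Munos (2011) analyzed a version based on cells. For one $L$-Lipschitz function $f$ on $[0,1]^d$, the cost of certifying an $\varepsilon$-optimal point is governed by $L^d\int(\max f-f+\varepsilon)^{-d}$. Hansen, Jaumard, and Lu (1991) showed this for $d=1$. Bachoc, Cesari, and Gerchinovitz (2021) showed it for all $d$, with a logarithmic loss in the lower bound, and Zhao (2026) removed that loss. The lower bounds require $L$ to exceed the true Lipschitz constant. Applied to a DCOP, this theory treats the objective as a single function, so $d$ is the total number of variables.

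**Separate evaluation of components.** Buathong et al. (2024) study Bayesian optimization in which components can be sampled separately. In a finite model where queries reveal weights that lie in known intervals, the best deterministic competitive ratio for finding a cheapest set grows linearly with the size of the sets (Erlebach, Hoffmann, & Kammer, 2016). Theorem 2 has no corresponding linear factor.

Several ideas below have precedents. Alternating between an optimistic dynamic program and a refinement along its solution is the coarse-to-fine method of Raphael (2001). Our credits resemble the prices in covering algorithms (Bar-Yehuda & Even, 1981). Definition 3 is analogous to the convex program of Chen et al. (2017) for combinatorial pure exploration. Lemma 7 is a compression argument in the style of Gennaro and Trevisan (2000). To our knowledge, the proportional refinement rule, the hard instances, and the three theorems are new.

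## 3. Distributed Constraint Optimization Problems

Domains are normalized to $[0,1]$, utilities are aggregated by summation, and all norms and distances refer to the maximum norm. A continuous DCOP consists of the following.

- There are $N$ variables, each controlled by one agent. An assignment is a point $x\in[0,1]^N$.
- There are $K$ utility functions $f_k:[0,1]^{r_k}\to\mathbb R$. The function $f_k$ depends on $r_k\ge1$ variables, called its scope, and $x_{[k]}$ is the restriction of $x$ to that scope. The *arity* is $r=\max_k r_k$.
- There are known constants $L_k>0$, with sum $\Lambda$.

The scopes and the constants form the *structure*, which the solver knows. An *instance* is a choice of the functions such that each $f_k$ is $L_k$-Lipschitz. It has *margin* $\gamma\in(0,1]$ if each $f_k$ is $(1-\gamma)L_k$-Lipschitz. For example, doubling valid constants gives margin $1/2$. We write

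$$F(x)=\sum_k f_k(x_{[k]}),\qquad F^*=\max F,\qquad \Delta(x)=F^*-F(x),\qquad \theta=\varepsilon/\Lambda .$$

## 4. Sample efficiency for continuous DCOPs

A *sample* is one evaluation of one utility function at one point. A solver takes samples adaptively and returns an assignment $\hat x$ and a number $\hat v$. The output is *correct* if

$$\hat v\le F(\hat x)\qquad\text{and}\qquad F^*\le \hat v+\varepsilon .$$

A method that returns only an $\varepsilon$-optimal $\hat x$ can supply $\hat v=F(\hat x)$ with $K$ further samples.

**Definition 1.** An *$\varepsilon$-solver* is a deterministic solver that stops with a correct output on every instance of the structure. A *randomized $\varepsilon$-solver* does so with probability at least $0.99$ on every instance.

These solvers may be centralized, and their computation is unrestricted. A finite nonempty sample set $S_k$ defines the upper and lower bound functions

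$$\overline f_k(y)=\min_{s\in S_k}\big(f_k(s)+L_k\|y-s\|\big),\qquad \underline f_k(y)=\max_{s\in S_k}\big(f_k(s)-L_k\|y-s\|\big).$$

Both are $L_k$-Lipschitz and agree with $f_k$ on $S_k$, and $\underline f_k\le f_k\le\overline f_k$. Their sums over $k$ are denoted by $\overline F$ and $\underline F$.

**Definition 2.** The sets $S_1,\dots,S_K$ form a *certificate* if $\max\overline F\le\max\underline F+\varepsilon$. The minimum of $\sum_k|S_k|$ over all certificates is denoted by $\mathrm{OPT}$.

**Lemma 1.** *For every instance, $\mathrm{OPT}$ is the smallest number of samples that any $\varepsilon$-solver takes on it.*

*Proof.* An $\varepsilon$-solver samples every function, since otherwise adding a large constant to an unsampled function would make its output incorrect. Let $S_k$ be its sample sets. Its run is the same on the instances $(\overline f_k)$ and $(\underline f_k)$. Correctness on both gives $\max\overline F\le\hat v+\varepsilon\le\underline F(\hat x)+\varepsilon$, so the samples form a certificate.

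Conversely, a solver can start by sampling a smallest certificate of the given instance. If it sees the values of that instance, it returns a maximizer and the maximum of $\underline F$. Otherwise it runs a grid search. ∎

The *competitive ratio* of a solver is its (expected) number of samples divided by $\mathrm{OPT}$, in the worst case over the instances considered.

## 5. The Distributed Proportional Refinement algorithm

D-PRef keeps a partition of the domain of each $f_k$ into dyadic cubes, called *cells*. Cells are half-open, except at the upper boundary of the domain. Cells of different functions are regarded as distinct. A cell $C$ of $f_k$ has side length $|C|$, a center $z_C$ at which $f_k$ has been sampled, and *uncertainty* $w(C)=L_k|C|/2$. It also has a *credit*, which is zero when the cell is created.

Let $C_k(x)$ be the current cell of $f_k$ that contains $x_{[k]}$, and define

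$$W(x)=\sum_k w(C_k(x)),\qquad U(x)=W(x)+\sum_k f_k(z_{C_k(x)}).$$

The Lipschitz condition gives

$$U(x)-2W(x)\le F(x)\le U(x)\qquad\text{for all }x. \tag{1}$$

The algorithm has four phases, of which the last three form a *round*.

**(1) Initialization.** The agents build a pseudo-tree and allocate each function to the lowest agent in its scope. Each partition starts as a single cell, whose center is sampled.

**(2) Optimistic assignment.** The agents compute a maximizer $x$ of $U$.

**(3) Termination test.** If $2W(x)\le\varepsilon$, they return $\hat x=x$ and $\hat v=U(x)-2W(x)$.

**(4) Proportional refinement.** Otherwise, let

$$t=\min_k\frac{1-\operatorname{credit}(C_k(x))}{w(C_k(x))}.$$

Every cell $C_k(x)$ receives additional credit $t\,w(C_k(x))$. Each cell whose credit reaches $1$ is split into its $2^{r_k}$ dyadic children, and their centers are sampled. The agents return to phase (2).

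Phase (2) needs no samples. After $s$ splits, the cell boundaries cut each variable's domain into at most $s+1$ intervals, and $U$ is constant on products of these intervals. Maximizing $U$ is therefore a discrete DCOP. DPOP solves it with messages of at most $(s+1)^{\omega}$ entries, where $\omega$ is the induced width of the pseudo-tree. A constant number of further passes through the tree compute $W(x)$ and $t$ and announce the new boundaries. Each round thus uses $O(N)$ messages, and each round except the last splits at least one cell.

The accuracy $\varepsilon$ appears only in the termination test. The bounds below therefore hold for all $\varepsilon$ along a single run.

## 6. Theoretical analysis of D-PRef

The analysis has three parts. Section 6.1 bounds the number of samples of D-PRef. Section 6.2 compares that bound with $\mathrm{OPT}$. Section 6.3 shows that the resulting ratio is optimal.

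### 6.1 Convergence of D-PRef based on tolerance allocations

To rule out that $x$ beats the optimum by more than $\varepsilon$, it suffices to know $F(x)$ to within $\Delta(x)+\varepsilon$. The next definition divides this tolerance among the utility functions.

**Definition 3.** A *tolerance allocation* is a family of $1$-Lipschitz functions $\rho_k:[0,1]^{r_k}\to(0,\infty)$ such that

$$\sum_k L_k\,\rho_k(x_{[k]})\le\Delta(x)+\varepsilon\qquad\text{for all }x .$$

Its cost is $\sum_k\int\rho_k(y)^{-r_k}\,dy$. The infimum of the cost over all tolerance allocations is denoted by $I_\varepsilon$.

The constant functions $\rho_k=\theta$ form an allocation, so $I_\varepsilon$ is finite. Fix any allocation. Call a dyadic cube $C$ in the domain of $f_k$ *coarse* if $\rho_k(y)<4|C|$ for some $y\in C$.

**Lemma 2.** *In every execution of phase (4), at least half of the credit goes to coarse cells.*

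*Proof.* Since $x$ maximizes $U$, (1) gives $F^*\le U(x)\le F(x)+2W(x)$. The termination test has failed, so $\varepsilon<2W(x)$. Hence $\Delta(x)+\varepsilon<4W(x)$.

If $C_k(x)$ is not coarse, then $L_k\rho_k(x_{[k]})\ge 8w(C_k(x))$. The total uncertainty of these cells is therefore at most $(\Delta(x)+\varepsilon)/8<W(x)/2$. Credit is distributed in proportion to uncertainty, which proves the claim. ∎

**Theorem 1.** *On every instance and for every $\varepsilon>0$, D-PRef stops with a correct output after at most*

$$K+4\cdot10^{\,r}\,I_\varepsilon$$

*samples.*

*Proof.* On a coarse cube of $f_k$ with side $h$ we have $\rho_k<5h$, because $\rho_k$ is $1$-Lipschitz. Dyadic cubes of equal side are disjoint. The number of coarse cubes of $f_k$ is therefore at most

$$\sum_{h=1,\frac12,\frac14,\dots}h^{-r_k}\operatorname{vol}\{\rho_k<5h\}=\int\sum_{h>\rho_k(y)/5}h^{-r_k}\,dy\le2\cdot5^{r_k}\int\rho_k(y)^{-r_k}\,dy .$$

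A cell receives at most one unit of credit during the run, and every split cell has received exactly one. By Lemma 2, the number of splits is at most twice the number of coarse cubes. Each execution of phase (4) splits a cell, so the algorithm stops, and its output is correct by (1).

Initialization takes $K$ samples and each split takes at most $2^r$. Taking the infimum over allocations gives the bound. ∎

The constant allocation shows that D-PRef never needs more than $O(K(\Lambda/\varepsilon)^r)$ samples for $\varepsilon\le\Lambda$, which is the order of a grid search on each function. For $K=1$, the allocation $(\Delta+\varepsilon)/L_1$ recovers the integral bound of Bachoc et al. (2021). If the objective falls off around its optimum, the bound is much smaller than that of a grid.

**Corollary 1.** *Let $\varepsilon\le\Lambda/2$. Suppose that $\Delta(x)\ge a\sum_kL_k\|x_{[k]}-x^*_{[k]}\|^p$ for all $x$, where $x^*$ is optimal, $0<a\le1$ and $p\ge1$. Then the number of samples of D-PRef is*

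$$O\big(K\log(\Lambda/\varepsilon)\big)\ \text{ if }p=1,\qquad O\big(K(\Lambda/\varepsilon)^{r(1-1/p)}\big)\ \text{ if }p>1,$$

*with constants that depend only on $a$, $p$ and $r$.*

*Proof.* The functions $\rho_k(y)=(a/p)\|y-x^*_{[k]}\|^p+\theta$ form an allocation. With $d=r_k$,

$$\int\rho_k^{-d}\le d\,2^d\int_0^1t^{d-1}(at^p/p+\theta)^{-d}\,dt .$$

For $p=1$ this is $O(\log(1/\theta))$. For $p>1$, the substitution $t=\theta^{1/p}s$ shows that it is $O(\theta^{-d(1-1/p)})$. ∎

### 6.2 Comparison of D-PRef with the smallest certificate

When the instance has a margin, every certificate yields an allocation of nearly the same cost.

**Lemma 3.** *If the instance has margin $\gamma$, then $I_\varepsilon\le r(4/\gamma)^r\ln(1+\Lambda/\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Take a smallest certificate. The margin gives $\overline f_k(y)\ge f_k(y)+\gamma L_k\operatorname{dist}(y,S_k)$. Also $\overline F\le\max\underline F+\varepsilon\le F^*+\varepsilon$. Together these imply

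$$\gamma\sum_kL_k\operatorname{dist}(x_{[k]},S_k)\le\Delta(x)+\varepsilon\qquad\text{for all }x.$$

Hence $\rho_k(y)=\tfrac12(\gamma\operatorname{dist}(y,S_k)+\theta)$ is an allocation. With $d=r_k$, bounding the term of the nearest sample by the sum over all samples gives

$$\int\rho_k^{-d}\le2^d|S_k|\cdot d\,2^d\int_0^1\frac{t^{d-1}\,dt}{(\gamma t+\theta)^d}\le |S_k|\,d\,(4/\gamma)^d\ln(1+\gamma/\theta).$$

Summing over $k$ proves the lemma. ∎

Since $K\le\mathrm{OPT}$, Theorem 1 and Lemma 3 give the following result.

**Theorem 2.** *On every instance with margin $\gamma$ and for every $\varepsilon>0$, D-PRef takes at most*

$$\Big(1+4r\,(40/\gamma)^r\ln(1+\Lambda/\varepsilon)\Big)\,\mathrm{OPT}$$

*samples. The algorithm does not use $\gamma$.*

### 6.3 Necessity of the logarithmic factor

For one function, the result of Zhao (2026) shows that the logarithm can be removed. We now construct DCOPs for which it cannot.

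Each instance hides small peaks at $R$ levels. The location of a peak depends on which functions carry the peaks of the earlier levels, so a solver has to search through the functions once per level. A certificate can sample each function directly at the final location. An error-correcting code makes these few samples sufficient.

Throughout, $R$ is a sufficiently large integer, and constants in $O(\cdot)$ are absolute. Let $n=q=2^{R-1}$. An integer $M=2^{O(R)}$ is fixed below, and $H=Mn$.

**Edges.** Consider the hypercube graph on $\{0,1\}^{R+1}$, with coordinates $0,\dots,R$. It has $4q$ vertices. For $1\le l\le R$, an *$l$-edge* joins two vertices that differ in coordinate $l$. Its *bit* is their common coordinate $0$. For each $l$ there are $q$ such edges with each bit.

A sequence $(e_1,\dots,e_h)$, where $e_l$ is an $l$-edge, is *legal* if no endpoint of one edge is equal or adjacent to an endpoint of another. A legal sequence with $h<R$ has at least $q-2R(R+2)\ge0.9q$ legal extensions with a prescribed next bit.

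**Codes.** There are $n$ *columns*. At level $l$ they are divided into consecutive *blocks* of size $n_l=2^{R-l}$. Fix a binary linear code $\mathcal C_l$ of length $n_l$ with minimum distance at least $n_l/10$ and at least $2^{n_l/2}$ words. Such a code exists by the Gilbert–Varshamov argument: the Hamming balls of radius $n_l/10$ around a maximal linear code of this distance cover the whole space, and each ball has at most $2^{0.47n_l}$ points.

**Secrets.** A *secret* assigns a legal sequence $(e_1^{m,c},\dots,e_R^{m,c})$ to every *copy* $m\in\{1,\dots,M\}$ and every column $c$. For each $m$, each $l$ and each level-$l$ block, the bits of the edges $e_l^{m,c}$ in that block must form a word of $\mathcal C_l$. Choosing first the bits and then the edges shows that the number of secrets is at least

$$2^{RH/2}(0.9q)^{RH}. \tag{2}$$

**Positions.** Let $\kappa=2^{-9}$ and $\eta_l=\kappa^{l-1}/(4M)$. A bit string $b$ of length $j<R$ has *position* $p(b)=\sum_{i\le j}4b_i\eta_{i+1}$. Summing geometric series gives two properties.

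- **(P1)** If two strings have the same first $i-1$ bits, their positions differ by at most $5\kappa\eta_i$.
- **(P2)** Distinct strings of length $l-1$ have positions at least $4\eta_l$ apart.

Let $p_l^{m,c}$ be the position of the string formed by the bits of $e_1^{m,c},\dots,e_{l-1}^{m,c}$.

**Reward functions.** There is a variable $x_0$, and a variable $y_{c,u}$ for every column $c$ and vertex $u$. The *reward function* $f_{c,u}(x_0,y_{c,u})$ has known constant $1$. Call each triple $(m,c,l)$ a *node*. For both endpoints $u$ of $e_l^{m,c}$, this node adds to $f_{c,u}$ the *peak*

$$\max\Big\{0,\ \eta_l-\tfrac12\big\|(x_0,y_{c,u})-(m/M,\ p_l^{m,c})\big\|\Big\}.$$

The reward functions have no other terms. Each has at most one peak per copy, and peaks of different copies are positive on disjoint sets. Every reward function is therefore $\frac12$-Lipschitz.

**Claims.** A *claim* first selects a copy $m$ and a column $c^*$. Let $B_l$ be the level-$l$ block that contains $c^*$, and let $h(c)=\max\{l:c\in B_l\}$. The claim then gives a legal sequence $(e'_1,\dots,e'_{h(c)})$ for each column $c$, such that for every $l$ the level-$l$ bits on $B_l$ form a word of $\mathcal C_l$.

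The claim determines an assignment with $x_0=m/M$. If $u$ is an endpoint of $e'_l$ in column $c$, then $y_{c,u}=p'_l$, the position of the first $l-1$ claimed bits of that column. Otherwise $y_{c,u}=1$. A claim is *truthful* if its edges agree with the secret in copy $m$. The total reward of every truthful claim is

$$V=2\sum_{l=1}^Rn_l\eta_l .$$

We sample each $f_{c,u}$ at two points per copy, $(m/M,1)$ and $(m/M,s_u)$. Here $s_u=p_l^{m,c}$ if $u$ is an endpoint of $e_l^{m,c}$, and $s_u=p_R^{m,c}$ if $u$ lies on none of these edges. This makes $8qH$ samples in total.

**Lemma 4.** *With these samples, $\sum_{c,u}\overline f_{c,u}\le V$ at the assignment of every claim.*

*Proof.* Fix a claim and a column $c$, and omit the superscripts $m,c$. A vertex that the claim does not use contributes $0$. An endpoint $u$ of $e'_l$ contributes at most $a_u+|p'_l-s_u|$, where $a_u=\eta_t$ if $u$ is an endpoint of $e_t$, and $a_u=0$ otherwise.

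Let $X(c)$ be the total contribution of the column minus $2\sum_{l\le h(c)}\eta_l$. The subtracted amounts add up to $V$, so we must show that $\sum_cX(c)\le0$. If the claim agrees with the secret in column $c$, then $X(c)\le0$.

Otherwise call the column *wrong*, and let $i=i(c)$ be the first level with $e'_i\ne e_i$. Let $j=j(c)$ be the first level with an incorrect bit, and put $Z(c)=\eta_j(h(c)-j)$. If all bits are correct, put $Z(c)=0$.

Each level $l<i$ contributes at most $2\eta_l$. Consider the endpoints of $e'_i,\dots,e'_{h(c)}$. They avoid $e_1,\dots,e_{i-1}$. They also include at most one endpoint of $e_i$. Indeed, the endpoints of $e_i$ are adjacent, so if both were used, legality would force $e'_i=e_i$. Sum over these vertices, with $l$ denoting the claimed level of $u$. Using (P1), we obtain

$$\sum a_u\le\eta_i+2\sum_{t>i}\eta_t\le(1+3\kappa)\eta_i,$$

$$\sum|s_u-p_R|\le10\kappa\sum_{t\ge i}\eta_t\le11\kappa\eta_i,$$

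$$\sum|p'_l-p_R|\le11\kappa\eta_i+10\kappa Z(c).$$

In the last line, $|p'_l-p_R|$ is at most $5\kappa\eta_l$ if the first $l-1$ bits are correct, and at most $5\kappa\eta_j$ if $l>j$. It follows that

$$X(c)\le-\tfrac12\eta_{i(c)}+10\kappa Z(c). \tag{3}$$

Let $J$ be the set of levels at which some claimed bit is incorrect. For $l\in J$, the claimed and true words on $B_l$ are distinct codewords. Thus at least $n_l/10$ wrong columns have $i(c)\le l$. Moreover, $\sum_{c\in B_l}(h(c)-l)=\sum_{t>l}n_t<n_l$. Therefore

$$\sum_{c\text{ wrong}}Z(c)\le\sum_{l\in J}\eta_ln_l\le10\sum_{c\text{ wrong}}\ \sum_{l\ge i(c)}\eta_l\le20\sum_{c\text{ wrong}}\eta_{i(c)} .$$

Since $200\kappa<\frac12$, summing (3) completes the proof. ∎

Next, assignments that do not come from claims have to be penalized. The following routine encoding is proved in Appendix A.

**Lemma 5.** *There is a system of unary and binary constraints on the variables $y_{c,u}$ and on auxiliary variables, all with finite value sets, whose solutions restrict exactly to the $y$-assignments of claims. Every variable has a unary constraint that lists its values. The system does not depend on the secret. Its total number of allowed tuples depends only on $R$ and is $2^{O(R)}$.*

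Let $M$ be this number of tuples. Place the values of each auxiliary variable equidistantly in $[0,1]$, and add the constraint $x_0\in\{1/M,\dots,M/M\}$. Let $A_1,\dots,A_P$ be the sets of allowed tuples of the constraints, so that $\sum_j|A_j|=2M$. Let $\sigma\in[2^{-O(R)},1]$ be the smallest gap between two values of the same variable.

Let $K_0=4qn$ be the number of reward functions, and put $\Gamma=8K_0/\sigma$. For each constraint, add the *penalty function*

$$g_j=-\tfrac\Gamma2\operatorname{dist}(\cdot,A_j),$$

with known constant $\Gamma$. This completes a structure of arity $2$ with $\Lambda=K_0+P\Gamma=2^{O(R)}$. Each secret gives an instance with margin $1/2$. Fix an absolute constant $\beta$ such that $4\Lambda/\eta_R\le2^{\beta R}$ for all large $R$. From now on, assume that

$$2^{\beta R}\le\Lambda/\varepsilon\le2^{\beta(R+1)}. \tag{4}$$

In particular, $\varepsilon\le\eta_R/4$.

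**Lemma 6.** *For every secret, $F^*\le V+\varepsilon$ and $\mathrm{OPT}\le9qH$.*

*Proof.* Sample the reward functions as in Lemma 4. Sample $g_j$ at every $a\in A_j$. In addition, for every integer $i\ge0$ with $2^i\theta\le2$, sample it at no more than $144$ points that come within $2^i\theta/12$ of every point of its domain in the ball of radius $2^i\theta$ around $a$. By (4), the penalty functions receive $O(MR)\le qH$ samples.

A point $y$ at distance $d$ from $A_j$ lies in such a ball of radius at most $\max\{2d,\theta\}$. It is therefore within $(d+\theta)/6$ of a sample, and

$$\overline g_j(y)\le-\tfrac\Gamma2d+\tfrac{3\Gamma}2\cdot\tfrac{d+\theta}6=-\tfrac\Gamma4d+\tfrac\Gamma4\theta .$$

Take any assignment $x$, and let $d$ be the largest of its distances to the sets $A_j$, each measured on the scope of the constraint. Since $P\Gamma\theta\le\varepsilon$, the functions $\overline g_j$ sum to at most $-\Gamma d/4+\varepsilon$ at $x$.

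There is a solution $z$ of the constraints with $\|x-z\|\le2d/\sigma$. If $d\ge\sigma/2$, any solution will do. If $d<\sigma/2$, each coordinate of $x$ is within $d$ of exactly one value of its variable, and we let $z$ consist of these values. For each constraint, the allowed tuple within distance $d$ of $x$ must agree with $z$, so $z$ is a solution.

By Lemma 4 at $z$, the functions $\overline f_{c,u}$ sum to at most $V+2K_0d/\sigma=V+\Gamma d/4$ at $x$. Hence $F\le\overline F\le V+\varepsilon$. At a solution that extends a truthful claim, every function has been sampled, so $\underline F=V$ there. The samples thus form a certificate. ∎

It remains to show that finding the peaks is expensive. A sample *hits* a node if one of the two peaks of that node belongs to the sampled function and is positive at the sampled point. A sample hits at most one node. A pair $(m,c)$ is *unfinished* if the node $(m,c,R)$ is never hit. Put $Q=qRH/400$.

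**Lemma 7.** *Fix a deterministic sampling strategy. The fraction of secrets on which it takes at most $Q$ samples and leaves at most $H/8$ pairs unfinished is at most $0.95^{RH}$.*

*Proof.* Call a hit of $(m,c,l)$ a *record* if no node $(m,c,l')$ with $l'\ge l$ was hit earlier. Describe a secret of the stated kind by the following data:

1. the set of times at which records occur;
2. the set of nodes hit by records;
3. for every other node, the index of its edge among the $q$ edges with the same level and bit;
4. for every unfinished pair, its $R$ bits.

Item 2 determines which pairs are unfinished. To see that the description determines the secret, we replay the run. For each pair $(m,c)$, we keep track of all its edges up to the highest level hit so far. These edges determine the corresponding peaks.

At a time that is not a record, the sample involves a penalty function, a known peak, or no peak. Its value can therefore be computed.

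At a record, the sampled function identifies $c$ and $u$, and the coordinate $x_0$ identifies $m$. The level $l$ is the next one listed for $(m,c)$ in item 2. The edge $e_l^{m,c}$ is the $l$-edge at $u$. The second coordinate of the sampled point is at distance less than $2\eta_l$ from $p_l^{m,c}$, so by (P2) it determines the first $l-1$ bits. Item 3 then gives the edges at the skipped levels, and the value of the sample can be computed.

After the last record, items 3 and 4 give the remaining edges. Distinct secrets therefore have distinct descriptions.

Summing over the number $\nu$ of records, the number of descriptions is at most

$$2^{RH/8}\sum_\nu\binom{\lfloor Q\rfloor}{\nu}\binom{RH}{\nu}q^{RH-\nu}
\le2^{RH/8}q^{RH}\sum_\nu\left(\frac{(RH/20)^\nu}{\nu!}\right)^2
\le\big(2^{1/8}e^{1/10}q\big)^{RH}.$$

Dividing by (2) proves the lemma, because $2^{1/8}e^{1/10}/(0.9\sqrt2)<0.95$. ∎

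**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For every sufficiently large $\vartheta$, there are a structure of arity $2$ and an accuracy $\varepsilon$ with $\Lambda/\varepsilon=\vartheta$ such that every randomized $\varepsilon$-solver takes, on some instance with margin $1/2$, at least*

$$c_0\ln(\Lambda/\varepsilon)\cdot\mathrm{OPT}$$

*samples in expectation.*

*Proof.* Use the structure above with $R=\lfloor\beta^{-1}\log_2\vartheta\rfloor$ and $\varepsilon=\Lambda/\vartheta$. Then (4) holds.

Fix a secret and a pair $(m,c)$. For one endpoint $u$ of $e_R^{m,c}$, replace $f_{c,u}$ by

$$\max\big\{f_{c,u},\ 2\eta_R-\|\cdot-(m/M,p_R^{m,c})\|\big\}.$$

This function is $1$-Lipschitz, so the result is another instance. A sample can distinguish the two instances only by hitting $(m,c,R)$.

The truthful claim with copy $m$ and $c^*=c$ shows that the new optimum is at least $V+\eta_R$. A correct output for the new instance thus has $\hat v\ge V+3\varepsilon$. By Lemma 6, a correct output for the original instance has $\hat v\le V+\varepsilon$. If $(m,c)$ is unfinished, the two runs with the same random seed coincide, so at least one of them fails. Hence $(m,c)$ is unfinished with probability at most $0.02$. By Markov's inequality, more than $H/8$ pairs are unfinished with probability at most $0.16$.

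Now draw the secret uniformly and apply Lemma 7 to each random seed. The solver takes more than $Q$ samples with probability at least $0.84-0.95^{RH}\ge\frac12$. For some secret, its expected number of samples is therefore at least $Q/2$. By Lemma 6,

$$\frac Q2=\frac{qRH}{800}\ge\frac R{7200}\,\mathrm{OPT}.$$

Since $R$ is of order $\ln\vartheta$, the theorem follows. ∎

### 6.4 Summary

Theorem 1 assumes only known Lipschitz constants and replaces asymptotic convergence by certified termination with an explicit sample bound. Theorems 2 and 3 determine how efficient such a solver can be. For every fixed bound $r\ge2$ on the arity and every fixed margin $0<\gamma\le1/2$, the optimal competitive ratio over continuous DCOPs is $\Theta(\log(\Lambda/\varepsilon))$ as $\Lambda/\varepsilon\to\infty$. D-PRef attains it, and neither centralization nor randomization improves its order.

## 7. Conclusions

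D-PRef refines the utility functions at an optimistic assignment in proportion to their uncertainty. This rule matches the best tolerance allocation up to a constant, and the smallest certificate up to a logarithm that no solver can avoid.

The optimality result concerns the number of samples for summed utilities. Each round of D-PRef solves a discrete DCOP, with messages exponential in the induced width, and we make no claim that its communication is optimal. The constants have not been optimized, and the algorithm has not been evaluated experimentally. Finally, the structures in Theorem 3 grow polynomially with $\Lambda/\varepsilon$. Whether a ratio independent of $\varepsilon$ can be achieved for each fixed number $K\ge2$ of utility functions remains open.

## Appendix A. Constraints that describe the claims

*Proof of Lemma 5.* Each $y_{c,u}$ takes the value $1$ or the position of a string of length $R-1$. Shorter strings are covered by padding with zeros. The number of these values does not depend on $M$. Introduce the following variables and constraints.

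- One variable holds the column $c^*$.
- For each $c$ and $l$, a variable $E_{c,l}$ holds an $l$-edge or the symbol $\bot$. A constraint with $c^*$ requires $E_{c,l}\ne\bot$ exactly when $c\in B_l$. Constraints between $E_{c,l}$ and $E_{c,l'}$ enforce legality.
- For each $c$, a variable $b_c$ ranges over $\{0,1\}^R$. A constraint with $E_{c,l}$ sets its $l$-th entry to the bit of that edge, or to $0$ for $\bot$.
- For each $c$ and $u$, a variable $t_{c,u}$ ranges over $\{0,\dots,R\}$. For each $l\ge1$, a constraint requires $t_{c,u}=l$ exactly when $u$ is an endpoint of $E_{c,l}$. A ternary constraint sets $y_{c,u}$ to $1$ if $t_{c,u}=0$, and otherwise to the position of the first $t_{c,u}-1$ entries of $b_c$.
- For each level $l$, each level-$l$ block and each of at most $n_l$ parity checks that define $\mathcal C_l$, a chain of binary variables accumulates the relevant $l$-th entries of the $b_c$ modulo $2$. Each step is a ternary constraint, and the first and last variables must be $0$. Blocks other than $B_l$ carry the zero word and pass these checks.

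Replace each ternary constraint by a new variable that ranges over its allowed triples, with three binary constraints that tie it to the original variables. This is the standard hidden-variable encoding. Finally, give each variable a unary constraint that lists its values.

The solutions of this system restrict exactly to the $y$-assignments of claims. The numbers of variables and constraints, and the sizes of all value sets, are $2^{O(R)}$. The system does not involve the secret, and $M$ affects only the numerical scale of the positions. ∎
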